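\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifiable Causal Inference with Noisy Treatment\\ and Treatment-Dependent Outcome Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment is recorded with error and no side information exists, its causal effect can be recovered only through assumptions on the model. Pöllänen and Marttinen proved identifiability when the true treatment, the measurement error and the outcome noise are conditionally Gaussian, the outcome noise has constant variance, and the response is smooth and nonlinear with finitely many critical points. We allow both the location and the scale of the outcome to be arbitrary measurable functions of the treatment and confounders, and the outcome noise to have any distribution. A single Gaussian assumption remains, on either the measurement error or the true treatment given the confounders. In these classes we determine exactly which models are identified. Failure requires that, at almost every value of the confounders, either the treatment has no effect, or it is Gaussian and acts on the outcome by a linear shift or an exponential rescaling. We also identify the error variance under an unknown transformation of the outcome. Finally, we give a necessary and sufficient condition for the original Gaussian model, which disproves the conjecture that varying linear slopes suffice.
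\end{abstract}

\section{Introduction}

The aim of causal inference is to predict what happens to an outcome $Y$ when a treatment $X^*$ is set by intervention. If the confounders $Z$ are observed, such predictions can be computed from the joint distribution of $(Z,X^*,Y)$ \citep{pearl}. Often, however, the data contain only a noisy reading $X=X^*+\Delta X$ of the treatment. Using $X$ in place of $X^*$ biases the result, and the correction depends on the size of the error \citep{carroll}. That size is usually learned from side information, such as replicates, instruments or validation data.

\citet{pm} showed that side information is not needed in their CEME model, where
\begin{equation}\label{eq:additive}
Y=\mu_Y(Z,X^*)+\Delta Y
\end{equation}
with independent noise $\Delta Y$, and where $X^*|Z$, $\Delta X$ and $\Delta Y$ are Gaussian. Their proof applies a theorem of \citet{sh} at each value of $Z$. Both results use the fact that the treatment moves the distribution of $Y$ without changing its spread. Any variation in the spread of $Y$ along $X$ can then be attributed to measurement error. Pöllänen and Marttinen name independent additive noise as a limitation, and expect that relaxing it would call for side information.

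This limitation matters because many treatments affect variability. Schooling may widen the distribution of earnings, and a larger dose of a drug may produce a less predictable response. Once the scale of the outcome is an unknown function of $X^*$, a changing spread in the data has two competing explanations, and it is unclear whether they can be told apart.

We prove that they can, apart from an explicit list of cases. We replace \eqref{eq:additive} by
\begin{equation}\label{eq:ls}
Y=\mu_Y(Z,X^*)+\sigma_Y(Z,X^*)\,\varepsilon ,
\end{equation}
where the two functions and the distribution of $\varepsilon$ are all unknown. We assume no smoothness, moments or densities for them. The reason for identifiability is that the form \eqref{eq:ls} is almost never preserved when Gaussian noise is added to the treatment. Most of the paper is devoted to proving this.

The closest earlier work is the following. \citet{reiersol} settled the linear model with independent errors. \citet{sh} treat nonlinear regression with independent additive outcome noise. \citet{gll} identify a multivariate signal under noise of unknown distribution, provided that the signal satisfies a dependence condition and has tails lighter than Gaussian. These results allow $X^*$ and $\Delta X$ to be non-Gaussian at the same time, which ours do not. On the other hand, the first two do not cover \eqref{eq:ls}, and the third excludes a Gaussian treatment. For Gaussian error of unknown variance, \citet{matias} and \citet{svb} obtain identification by restricting the distribution of $X^*$ so that it has no Gaussian component. We use the same principle for the joint distribution of $(X^*,Y)$, where we derive the absence of such a component from the outcome mechanism. Appendix~\ref{app:lit} gives further references.

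In summary, we make three contributions. Theorem~\ref{thm:main} characterizes identifiability under \eqref{eq:ls} and contains Proposition~1 of \citet{pm} as a special case. Corollary~\ref{cor:transform} gives a formula for the error variance that remains valid when \eqref{eq:ls} holds only for an unknown function of the outcome. Proposition~\ref{prop:ceme} settles the linear case of the CEME model, which was left open.

\section{Methods}

\subsection{Models for causal estimation}\label{sec:models}

We use the causal graph with edges $Z\to X^*$, $Z\to Y$, $X^*\to Y$ and $X^*\to X$. The confounders take values in a standard Borel space, and the other variables are real. We observe $(Z,X,Y)$, where
\begin{equation}\label{eq:x}
X=X^*+\Delta X,\qquad \E[\Delta X]=0,\qquad \Delta X\text{ is independent of }(Z,X^*,Y).
\end{equation}
A \emph{model} $\theta$ consists of the law of $(Z,X^*,Y)$ and the law of $\Delta X$. Its \emph{stratum} at $z$ is the conditional law of $(X^*,Y)$ given $Z=z$. Constants count as Gaussian variables of variance zero.

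\begin{definition}[Location-scale pair]
A pair $(U,Y)$ of real random variables is \emph{location-scale} if it has the law of $(U,\mu(U)+\sigma(U)\varepsilon)$ for some Borel functions $\mu:\R\to\R$ and $\sigma:\R\to[0,\infty)$ and some $\varepsilon$ independent of $U$.
\end{definition}

We assume that almost every stratum is location-scale. This holds under \eqref{eq:ls} whenever $\varepsilon$ is independent of $X^*$ given $Z$, so the law of $\varepsilon$ may vary with $z$. We consider three classes of such models.

\medskip
\noindent\textbf{Gaussian error, $\Theta_\Delta$.} Here $\Delta X\sim\N(0,\tau^2)$ with unknown $\tau\ge0$. The law of $X^*$ given $Z$ is arbitrary.

\medskip
\noindent\textbf{Gaussian treatment, $\Theta_*$.} Here $X^*$ is Gaussian in almost every stratum, with unknown mean and variance. The law of $\Delta X$ is any law with mean zero.

\medskip
\noindent\textbf{CEME, $\Theta_{\rm G}$.} Here \eqref{eq:additive} holds with $X^*|Z=z\sim\N(m(z),v(z))$, $\Delta X\sim\N(0,\tau^2)$ and $\Delta Y\sim\N(0,\sigma_0^2)$. All variances are positive, and $m$, $v$ and $\mu_Y$ are measurable. Thus $\Theta_{\rm G}\subset\Theta_\Delta\cap\Theta_*$.

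\begin{definition}[Identified model]
Two models are \emph{equivalent} if they give the same law of $(Z,X,Y)$. A model $\theta\in\Theta$ is \emph{identified in $\Theta$} if no other member of $\Theta$ is equivalent to it.
\end{definition}

Since $Z$ satisfies the backdoor criterion, $\theta$ determines the law of $Y$ given $z$ and $do(x^*)$ for almost every $(z,x^*)$ under the law of $(Z,X^*)$. In particular, it determines $\mu_Y$ and $\sigma_Y$ there if $\varepsilon$ is normalized to have conditional mean zero and variance one.

\subsection{Identifiability analysis}

\subsubsection{An exact criterion}

Proposition~1 of \citet{pm} states that the CEME model is identifiable under three conditions: every $\mu_Y(z,\cdot)$ is continuously differentiable, every $\mu_Y(z,\cdot)$ has finitely many critical points, and some $\mu_Y(z,\cdot)$ is not affine. We remove the first two conditions, and replace the third by the requirement that the model is not exceptional in the following sense.

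\begin{definition}[Exceptional pairs and models]
A pair $(U,Y)$ is \emph{linear} with slope $b$ if
\[
Y=bU+\eta,
\]
and \emph{exponential} with slope $b$ and anchor $a$ if
\[
Y=a+e^{bU}\eta,
\]
where in both cases $\eta$ is independent of $U$. The pair is \emph{exceptional} if $Y$ is independent of $U$, or if $U$ is Gaussian and the pair is linear or exponential. A model is exceptional if almost all of its strata are.
\end{definition}

Equivalent models will turn out to differ by a Gaussian summand moved between the treatment and the error. We say that $\theta$ and $\theta'$ are \emph{transfers} of each other if, possibly after exchanging them,
\[
(Z',X^{*\prime},Y')\overset{d}{=}(Z,X^*+W,Y)\qquad\text{and}\qquad \Delta X\overset{d}{=}\Delta X'+W,
\]
where $W\sim\N(0,\delta)$ with $\delta>0$ is independent of the other variables.

\begin{theorem}\label{thm:main}
Let $\Theta$ be $\Theta_\Delta$ or $\Theta_*$, and let $\theta\in\Theta$.
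\begin{enumerate}[label=(\alph*)]
\item If $\theta$ is not exceptional, then it is identified in $\Theta$.
\item If $\theta$ is exceptional, then the other members of $\Theta$ equivalent to it are exactly its transfers. In almost every stratum where $Y$ depends on $X^*$, a transfer preserves the linear or exponential form and changes the slope from $b(z)$ to
\[
b'(z)=b(z)\,\frac{\Var_\theta(X^*|Z=z)}{\Var_{\theta'}(X^*|Z=z)}\ne b(z).
\]
\end{enumerate}
In particular, a model in $\Theta_\Delta$ with $\tau>0$ is identified in $\Theta_\Delta$ if and only if it is not exceptional.
\end{theorem}

The theorem follows from a result about a single stratum.

\begin{theorem}\label{thm:rigid}
Let $(U,Y)$ be any pair of real random variables. Let $W\sim\N(0,\delta)$, $\delta>0$, be independent of it, and put $V=U+W$.
\begin{enumerate}[label=(\alph*)]
\item If $(V,Y)$ is location-scale, then it is linear or exponential.
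\item The following are equivalent: (i) both $(U,Y)$ and $(V,Y)$ are location-scale; (ii) $(U,Y)$ is exceptional; (iii) $(V,Y)$ is exceptional. If they hold and $Y$ depends on $U$, then the two pairs have the same form, and their slopes satisfy $b_U\Var U=b_V\Var V$.
\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proof of Theorem~\ref{thm:rigid}]
Appendices~\ref{app:a} and~\ref{app:b} contain the complete proof. For (a), Gaussian smoothing makes the location $\mu$ and scale $\sigma$ of $(V,Y)$ analytic. If $\sigma$ is constant, a growth bound forces $\mu$ to be affine. If $\sigma$ is not constant, the three circles theorem shows that the characteristic function of $\varepsilon$ cannot decay exponentially. The Phragmén--Lindelöf theorem shows that it must decay exponentially unless $\mu$ is an affine function of $\sigma$. Taking logarithms then reduces the problem to constant scale.

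For (b), the main point is that $U$ must be Gaussian when $Y$ depends on it. Part (a) yields a formula for the law of $Y$ given $U$ in terms of complex translates of the density of $U$. We compare this formula with the location-scale form, using cumulants in the linear case and negative moments in the exponential case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta,\theta'\in\Theta$ be equivalent. Write $\Phi_z,\Phi'_z$ for the characteristic functions of their strata and $\varphi_\Delta,\varphi'_\Delta$ for those of their errors; primes here label the second model. For almost every $z$,
\begin{equation}\label{eq:equiv}
\Phi_z(t,s)\varphi_\Delta(t)=\Phi'_z(t,s)\varphi'_\Delta(t)\qquad(t,s\in\R).
\end{equation}
We claim that for some $\delta\in\R$ and almost every $z$,
\begin{equation}\label{eq:transfer}
\varphi_\Delta(t)=e^{-\delta t^2/2}\varphi'_\Delta(t),\qquad \Phi'_z(t,s)=e^{-\delta t^2/2}\Phi_z(t,s).
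\end{equation}
In $\Theta_\Delta$ this holds with $\delta=\tau^2-\tau'^2$. In $\Theta_*$, set $s=0$ in \eqref{eq:equiv} at one $z$ where both treatments are Gaussian. They have the same mean $\E[X|Z=z]$, which gives the first identity. The second then holds for $t$ near zero, where $\varphi_\Delta\ne0$. Both of its sides are entire in $t$ because the treatments are Gaussian, so it holds for all $t$.

If $\delta=0$, then $\theta=\theta'$. Otherwise $\theta'$ is a transfer of $\theta$, and Theorem~\ref{thm:rigid}(b) shows that almost every stratum of both models is exceptional. This proves (a) and one inclusion in (b).

Conversely, every transfer of $\theta$ satisfies \eqref{eq:transfer}. It is therefore equivalent to $\theta$ and keeps the Gaussian assumption that defines $\Theta$. If $\theta$ is exceptional, Theorem~\ref{thm:rigid}(b) shows that the strata of the transfer are location-scale and gives their slopes. Finally, a model in $\Theta_\Delta$ with $\tau>0$ always has a transfer: take $\delta=\tau^2/2$.
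\end{proof}

We note that the proof works one stratum at a time. \citet{pm} compare conditional laws at every $z$, instead of almost every $z$. Under that convention a single non-exceptional stratum suffices. A CEME stratum is exceptional only if $\mu_Y(z,\cdot)$ is affine almost everywhere, because its conditional variance is a positive constant. Their proposition thus follows from Theorem~\ref{thm:main}(a). The conclusion is also stronger for the models that they cover, since it excludes competing explanations with heteroscedastic or non-Gaussian outcome noise.

\subsubsection{Unknown transformations of the outcome}

Theorem~\ref{thm:rigid}(a) assumes nothing about $(U,Y)$. It can therefore be applied to any function of the outcome, and this function need not be known.

\begin{corollary}\label{cor:transform}
Assume \eqref{eq:x} with $\Delta X\sim\N(0,\tau^2)$, and let $Y$ take values in any standard Borel space. Suppose that for each $z$ in a set of positive probability there is a real Borel function $h_z$ such that, given $Z=z$, the pair $(X^*,h_z(Y))$ is location-scale but neither linear nor exponential. Then $\tau^2$ is the largest $t$ for which one can write
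\[
(Z,X,Y)\overset{d}{=}(Z',U+W,Y'),\qquad W\sim\N(0,t)\text{ independent of }(Z',U,Y').
\]
Consequently, two equivalent models that both satisfy these assumptions are equal.
\end{corollary}

\begin{proof}
The value $t=\tau^2$ is possible by \eqref{eq:x}. Suppose that some $t>\tau^2$ is possible. Cancelling the Gaussian factor in $\E[e^{i\xi X}1_B(Z,Y)]$ for all $\xi$ and all measurable $B$ gives $(Z,X^*,Y)\overset{d}{=}(Z',U+W',Y')$, with independent $W'\sim\N(0,t-\tau^2)$. After conditioning on $Z=z$ and applying $h_z$, this contradicts Theorem~\ref{thm:rigid}(a). Once $\tau$ is known, the same cancellation gives the law of $(Z,X^*,Y)$.
\end{proof}

The corollary applies to $Y=G(\mu_Y(Z,X^*)+\sigma_Y(Z,X^*)\varepsilon)$ with an unknown strictly monotone $G$. It also applies to a vector of outcomes of which just one, not known in advance, has the required form. The effects on all the other outcomes are then identified without any model for them.

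\section{Examples and results for the Gaussian model}

\subsection{Examples}

Threshold responses, periodic responses and ReLU networks with a kink violate the regularity conditions of \citet{pm}. Theorem~\ref{thm:main} identifies all non-affine responses of these kinds in the CEME model.

Treatment-dependent noise can also create identifiability. Take a nondegenerate Gaussian $X^*$, Gaussian $\Delta X$, and $Y=bX^*+\sigma_Y(X^*)\varepsilon$ with $b\ne0$ and $\varepsilon\sim\N(0,1)$. For constant $\sigma_Y>0$ this is the classical unidentified model. If $\sigma_Y$ is not almost everywhere constant, then the conditional variance rules out the linear form and the conditional mean rules out the exponential form. The model is then identified, although $\sigma_Y$ is unknown.

The exponential exception has a nonlinear response and is nevertheless unidentified. For example, with $\varepsilon\sim\N(0,1)$, the two models
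\[
X^*\sim\N(0,1),\quad\tau^2=2,\quad Y=e^{2X^*+\varepsilon};\qquad\qquad
X^*\sim\N(0,2),\quad\tau^2=1,\quad Y=e^{X^*+\sqrt3\,\varepsilon}
\]
give the same Gaussian law of $(X,\log Y)$.

\subsection{The linear case of the CEME model}

In $\Theta_{\rm G}$ all strata share the variance $\sigma_0^2$, and this can identify a model even when it is exceptional. \citet{pm} conjectured that a response linear in $x^*$ is identifiable whenever its slope takes several values as $z$ varies. They also observed that the moment equations seem to have at most two solutions. The exact condition is as follows.

\begin{proposition}\label{prop:ceme}
A model $\theta\in\Theta_{\rm G}$ fails to be identified in $\Theta_{\rm G}$ if and only if $\mu_Y(z,x^*)=a(z)+b(z)x^*$ almost everywhere and one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $b(Z)=0$ almost surely;
\item $b(Z)\ne0$ almost surely, and there are constants $d>-\tau^2$ and $e<\sigma_0^2$ with $de>0$ such that
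\begin{equation}\label{eq:line}
\frac{b(Z)^2}{e}+\frac1{v(Z)}=\frac1d\qquad\text{almost surely.}
\end{equation}
\end{enumerate}
In case (ii), if $(b(Z)^2,v(Z))$ is not almost surely constant, then exactly one other member of $\Theta_{\rm G}$ is equivalent to $\theta$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(a), two distinct equivalent members $\theta,\theta'$ of $\Theta_{\rm G}$ are both exceptional, so both have affine responses. For such a model, $(X,Y)$ given $Z=z$ is Gaussian with mean $(m,a+bm)$ and covariance matrix
\[
\begin{pmatrix}v+\tau^2&bv\\ bv&b^2v+\sigma_0^2\end{pmatrix}.
\]
Put $d=\tau'^2-\tau^2>-\tau^2$ and $e=\sigma_0^2-\sigma_0'^2<\sigma_0^2$. The models are equivalent exactly when, almost surely,
\begin{equation}\label{eq:moments}
m'=m,\qquad v'=v-d>0,\qquad b'=\frac{bv}{v-d},\qquad a'=a+(b-b')m,\qquad e=\frac{b^2vd}{v-d},
\end{equation}
and they are distinct exactly when $d\ne0$. If (i) fails, the last equation gives $de>0$. It then forces $b\ne0$ almost surely and rearranges to \eqref{eq:line}.

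Conversely, under (i) take $d=-\tau^2/2$ and $e=0$. Under (ii) we have $v>d$, trivially if $d<0$ and by \eqref{eq:line} if $d>0$. In both cases \eqref{eq:moments} defines another equivalent member of $\Theta_{\rm G}$. Finally, \eqref{eq:line} places $(b(Z)^2,1/v(Z))$ on a line with slope $-1/e$ and intercept $1/d$. Two distinct points determine this line, and hence $\theta'$.
\end{proof}

The conjecture therefore fails even with a continuum of slopes. Let $Z$ be uniform on $[1/4,3/4]$, and let $a=m=0$. The models
\[
b(z)=z,\quad v(z)=\frac1{1-z^2},\quad\tau^2=1,\quad\sigma_0^2=2;\qquad\qquad
b(z)=\frac1z,\quad v(z)=\frac{z^2}{1-z^2},\quad\tau^2=2,\quad\sigma_0^2=1
\]
both give $\Var(X|z)=\Var(Y|z)=(2-z^2)/(1-z^2)$ and $\Cov(X,Y|z)=z/(1-z^2)$. The conjectured conclusion does hold if $v$ is constant and $|b|$ is not, or if $(b(Z)^2,1/v(Z))$ is not concentrated on a line.

\section{Conclusion}

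We have shown that causal effects of a noisy treatment can be identified without side information even when the treatment changes the scale of the outcome in an unknown way. With either Gaussian measurement error or a conditionally Gaussian treatment, the only obstructions are null effects, and linear or exponential effects of a Gaussian treatment. This supports extending latent variable methods such as CEME with a learned scale function and a flexible noise distribution.

The results have several limitations. They concern population distributions and give no rates of estimation. The treatment is scalar, its error is additive and independent, and all confounders are observed. We also leave open the characterization under \eqref{eq:ls} when neither the treatment nor the error is assumed to be Gaussian. In that case equivalent models need not be transfers of each other, so our reduction to Theorem~\ref{thm:rigid} does not apply.

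\subsubsection*{Broader Impact Statement}
Identifiability does not guarantee accurate estimates from a finite sample, especially near an exceptional model. Applications that inform decisions should examine how sensitive their conclusions are to the remaining assumptions.

\appendix
\section*{Appendix}

\section{Literature on related models}\label{app:lit}

\textbf{Additive outcome noise.} Besides independent additive errors, \citet{sh} assume conditions on the zeros of characteristic functions, a bounded treatment density supported on an interval, and a continuously differentiable response with finitely many critical points. \citet{gll} avoid conditions on the characteristic function of the error by analytic continuation from a neighborhood of zero. We use the same device for $\Theta_*$ in the proof of Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Deconvolution without an outcome.} The error can be identified from $X$ alone if the law of $X^*$ is restricted. \citet{svb} require it to vanish on a set of positive Lebesgue measure, \citet{bm} require it to be less smooth than the error, and \citet{dh} combine a symmetric error with an indecomposability condition on $X^*$. The class $\Theta_\Delta$ places no restriction on this law.

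\medskip
\noindent\textbf{Heteroscedastic models.} \citet{immer} study location-scale mechanisms for finding the causal direction between accurately measured variables. \citet{rigobon} identifies linear simultaneous equations by comparing covariance matrices across regimes. The calculation in Proposition~\ref{prop:ceme} is of that kind, with varying slopes and common noise variances.

\section{Classical theorems used in the proofs}\label{app:classical}

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Convergence of types} \citep[Theorem 14.2]{billingsley}. Let $\varepsilon$ be nonconstant and $r_n>0$. If the laws of $m_n+r_n\varepsilon$ converge weakly to a law that is not a point mass, then $(m_n,r_n)\to(m,r)$ with $r>0$, and the limit is the law of $m+r\varepsilon$.
\item \emph{Hadamard factorization} \citep[Chapter 8]{titchmarsh}. If two nonzero entire functions of order at most two have the same zeros, counted with multiplicity, then their ratio is the exponential of a polynomial of degree at most two.
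\item \emph{Three circles} \citep[Chapter 5]{titchmarsh}. Let $G$ be holomorphic near $\{1\le|\omega|\le R\}$, with $|G|\le1$ on this annulus and $|G|\le M$ on $|\omega|=1$. Then $|G(\omega)|\le M^{1-\log|\omega|/\log R}$ for $1\le|\omega|<R$.
\item \emph{Phragmén--Lindelöf} \citep[Theorem 12.9, after mapping the sector to a strip]{rudin}. Let $G$ be holomorphic near $\{\zeta\ne0:|\arg\zeta|\le\alpha\}$, where $\alpha<\pi/2$. If $|G(\zeta)|\le Ce^{C|\zeta|}$ on this sector and $G$ is bounded on its two boundary rays, then $G$ is bounded on the sector.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:rigid}(a)}\label{app:a}

Let $\gamma(w)=(2\pi\delta)^{-1/2}e^{-w^2/(2\delta)}$ for $w\in\C$. For a bounded Borel function $h$, put
\[
F_h(w)=\E[\gamma(w-U)h(Y)],\qquad f=F_1,\qquad F(w,s)=\E[\gamma(w-U)e^{isY}]\quad(s\in\R).
\]
These functions are entire in $w$, and
\begin{equation}\label{eq:growth}
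|F_h(w)|\le\gamma(0)\,\|h\|_\infty\,e^{(\im w)^2/(2\delta)}.
\end{equation}
In particular, $F(\cdot,s)$ is bounded on each compact set, uniformly in $s$. On $\R$, the function $f$ is the density of $V$, and it is positive and bounded. The measures $K_x(B)=F_{1_B}(x)/f(x)$ form a version of the law of $Y$ given $V=x$. They are weakly continuous in $x$, and each has the same null sets as the law of $Y$.

Suppose that $(V,Y)$ is location-scale with representation $(\mu,\sigma,\varepsilon)$, and let $\varphi$ be the characteristic function of $\varepsilon$. A constant $Y$ gives a linear pair, so we assume that $Y$ is not constant.

\begin{lemma}\label{lem:analytic}
After a change on a Lebesgue null set, $\mu$ and $\sigma$ are real analytic on $\R$, $\sigma>0$, and
\begin{equation}\label{eq:F}
F(x,s)=f(x)e^{is\mu(x)}\varphi(s\sigma(x))\qquad(x,s\in\R).
\end{equation}
\end{lemma}

\begin{proof}
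For almost every $x$, the measure $K_x$ is the law of $\mu(x)+\sigma(x)\varepsilon$. No $K_x$ is a point mass, so $\varepsilon$ is nonconstant and $\sigma>0$ almost everywhere. By weak continuity and (T1), every $K_x$ has this form for a unique pair $(\mu(x),\sigma(x))\in\R\times(0,\infty)$, and the pair is continuous in $x$. This gives \eqref{eq:F}.

To prove analyticity at $x_0$, make an affine change of $\varepsilon$ so that $(\mu(x_0),\sigma(x_0))=(0,1)$. For $\im\zeta>0$, let $S(\zeta)=\E[(\varepsilon-\zeta)^{-1}]$ and
\[
T_\zeta(m,r)=\E[(m+r\varepsilon-\zeta)^{-1}]=r^{-1}S\big((\zeta-m)/r\big).
\]
This function is real analytic in $(m,r)\in\R\times(0,\infty)$. Its derivative at $(0,1)$ in a real direction $(\alpha,\beta)\ne0$ is
\[
-\frac{d}{d\zeta}\big[(\alpha+\beta\zeta)S(\zeta)\big].
\]
Suppose that this vanishes for all $\zeta$. Since $\zeta S(\zeta)\to-1$ as $\zeta\to i\infty$, we get $\beta\ne0$ and $S(\zeta)=(-\alpha/\beta-\zeta)^{-1}$. This is the Stieltjes transform of a point mass, a contradiction.

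Hence two of the functions $\re T_\zeta$ and $\im T_\zeta$, as $\zeta$ varies, have independent differentials at $(0,1)$. They form an analytic coordinate system near that point. Evaluated at $(\mu(x),\sigma(x))$, each coordinate has the form $F_h(x)/f(x)$ with bounded $h$, and so is analytic in $x$. Continuity of $(\mu,\sigma)$ and the analytic inverse function theorem finish the proof.
\end{proof}

\begin{lemma}\label{lem:additive}
If $\sigma$ is constant, then $(V,Y)$ is linear.
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Fix $s>0$ such that $\varphi$ has no zero on $[0,s]$. For $0<t\le s$, the meromorphic function $G_t=F(\cdot,t)/(\varphi(t)f)$ equals $e^{it\mu}$ on $\R$. Thus $G_s=(G_{s/n})^n$ on $\C$ for every $n\ge1$. The order of any zero or pole of $G_s$ would be divisible by every $n$, so there are none. By \eqref{eq:growth} and (T2), $G_s$ is the exponential of a polynomial of degree at most two. Hence $\mu$ is a polynomial of degree at most two.

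Let the subscript $x$ refer to the probability measure with density $\gamma(x-U)/f(x)$ with respect to $\PP$. Differentiation under the expectation gives
\[
\frac{d}{dx}\E_x[e^{isY}]=\frac{\E_x[(U-\E_xU)e^{isY}]}{\delta},\qquad
(\log f)''(x)=\frac{\Var_xU}{\delta^2}-\frac1\delta .
\]
Since $\E_x[e^{isY}]=e^{is\mu(x)}\varphi(s)$, the Cauchy--Schwarz inequality yields
\[
s^2|\varphi(s)|^2\mu'(x)^2\le(\log f)''(x)+1/\delta .
\]
If $\mu$ had degree two, then $(\log f)''(x)\to\infty$ as $x\to\infty$, and $f$ would be unbounded. So $\mu$ is affine.
\end{proof}

\begin{lemma}\label{lem:slow}
If $\sigma$ is not constant, then there are no $C,\kappa>0$ such that $|\varphi(s)|\le Ce^{-\kappa s}$ for all $s>0$.
\end{lemma}

\begin{proof}
By continuity, there are $r>0$, $q>1$ and nondegenerate compact intervals $I$ and $J$ with
\[
\sigma(J)\supset[r,rq],\qquad\sigma(I)\subset[rq,rq^2].
\]
Fix $\vartheta\in(1/q,1)$. Write $I=[x_0-l,x_0+l]$ and $w(\omega)=x_0+l(\omega+\omega^{-1})/2$. This map sends the unit circle onto $I$, and the image of some annulus $1\le|\omega|\le\rho$ contains $J$. Choose $R>\rho$ with $\log\rho/\log R\le1-\vartheta$. By \eqref{eq:growth}, $|F(w(\omega),s)|$ has an upper bound on $1\le|\omega|\le R$ that does not depend on $s$. Dividing by this bound and applying (T3), we find $C_0$ such that
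\begin{equation}\label{eq:three}
\sup_J|F(\cdot,s)|\le C_0\Big(\sup_I|F(\cdot,s)|\Big)^{\vartheta}\qquad(s\in\R).
\end{equation}

For $n\in\mathbb Z$, let $a_n=\sup\{|\varphi(s)|:q^n\le s\le q^{n+1}\}$. Take $s=q^n/r$ in \eqref{eq:three} and use \eqref{eq:F}. Since $f$ is bounded above on $I$ and away from zero on $J$, we get $a_n\le C_1a_{n+1}^\vartheta$, with $C_1\ge1$ independent of $n$. If the exponential bound held, iteration would give
\[
a_n\le C_1^{1/(1-\vartheta)}a_{n+j}^{\vartheta^j}\le C_1^{1/(1-\vartheta)}C^{\vartheta^j}\exp\big(-\kappa q^n(q\vartheta)^j\big)\longrightarrow0\qquad(j\to\infty).
\]
Then $\varphi$ would vanish on $(0,\infty)$, although it is continuous and $\varphi(0)=1$.
\end{proof}

\begin{lemma}\label{lem:collinear}
If $\sigma$ is not constant, then $\mu=a+a_1\sigma$ for some real constants $a$ and $a_1$.
\end{lemma}

\begin{proof}
Choose $x_0$ with $\sigma'(x_0)\ne0$ and put $r_0=\sigma(x_0)$. Near $r_0$, the function $\sigma$ has a holomorphic inverse $w(r)$. Put $m(r)=\mu(w(r))$. Both $w$ and $m$ are real for real $r$. Let $D$ be an open disc centered at $r_0$, of radius less than $r_0/2$, such that $w$ and $m$ are holomorphic and $f\circ w$ has no zero near $\overline D$.

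For each $s>0$, the function
\[
\zeta\longmapsto e^{-ism(\zeta/s)}\,\frac{F(w(\zeta/s),s)}{f(w(\zeta/s))}
\]
is holomorphic on the disc $sD$. By \eqref{eq:F}, it equals $\varphi(\zeta)$ for real $\zeta\in sD$. If two of these discs meet, their intersection is convex and contains a real interval. The functions therefore define one holomorphic extension of $\varphi$ to the sector $\bigcup_{s>0}sD$ around the positive axis. By \eqref{eq:growth}, it satisfies
\begin{equation}\label{eq:sector}
|\varphi(sr)|\le Ce^{s\im m(r)}\qquad(s>0,\ r\in D).
\end{equation}
In particular, $|\varphi(\zeta)|\le C'e^{C'|\zeta|}$ on the sector.

Suppose that $m$ is not affine. Choose real $r_+,r_-\in D$ and $k\in\R$ with $m'(r_+)<k<m'(r_-)$, and put $n(r)=m(r)-kr$. For real $r\in D$ and $\alpha\to0$,
\[
\im n(re^{i\alpha})=\alpha r\,n'(r)+O(\alpha^2).
\]
Thus, for a small fixed $\alpha>0$, the function $\im n$ is negative at both $r_+e^{i\alpha}$ and $r_-e^{-i\alpha}$. By \eqref{eq:sector}, $|e^{iksr}\varphi(sr)|\le Ce^{s\im n(r)}$. Using these two values of $r$, we obtain $\kappa>0$ with
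\[
|e^{ik\zeta}\varphi(\zeta)|\le Ce^{-\kappa|\zeta|}\qquad(\arg\zeta=\pm\alpha).
\]
By (T4), $e^{(\kappa+ik)\zeta}\varphi(\zeta)$ is bounded on the positive axis. This contradicts Lemma~\ref{lem:slow}. So $m$ is affine, and $\mu=a+a_1\sigma$ near $x_0$. By Lemma~\ref{lem:analytic}, this identity holds on $\R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(a)]
If $\sigma$ is constant, apply Lemma~\ref{lem:additive}. Otherwise, Lemma~\ref{lem:collinear} shows that $\eta=(Y-a)/\sigma(V)$ is independent of $V$. Condition on the event $\{Y\ne a\}=\{\eta\ne0\}$, which has positive probability. Then $W$ is still $\N(0,\delta)$ and independent of $(U,Y)$, and $\eta$ is still independent of $V$. Moreover,
\[
\log|Y-a|=\log\sigma(V)+\log|\eta| .
\]
The pair $(V,\log|Y-a|)$ is therefore linear, by Lemma~\ref{lem:additive} or because $\log|Y-a|$ is constant. Call its slope $b$. No probability law is invariant under a nonzero translation, so $\log\sigma(x)-bx$ is almost everywhere constant. Hence $(Y-a)e^{-bV}$ is a constant multiple of $\eta$ under the original measure, and $(V,Y)$ is exponential.
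\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}(b)}\label{app:b}

\subsection{Equivalence of (ii) and (iii)}

For every real Borel function $T$ of $Y$,
\begin{equation}\label{eq:UV}
\E[e^{itV+isT}]=e^{-\delta t^2/2}\,\E[e^{itU+isT}].
\end{equation}
Thus $T$ is independent of $U$ if and only if it is independent of $V$. Likewise, $U$ is Gaussian if and only if $V$ is. It remains to treat the case where $U\sim\N(m,v)$ and $Y$ depends on $U$, so that $v>0$.

The pair $(U,Y)$ is linear with slope $b$ if and only if
\[
\E[e^{itU+isY}]=e^{imt-vt^2/2-bvts}\,\E[e^{isY}]\qquad(t,s\in\R),
\]
as one sees by replacing $t$ with $t-bs$. By \eqref{eq:UV}, this holds if and only if $(V,Y)$ is linear with slope $bv/(v+\delta)$.

The pair $(U,Y)$ is exponential with anchor $a$ and slope $b$ if and only if two conditions hold. First, $\operatorname{sign}(Y-a)$ is independent of $U$. Second, $(U,\log|Y-a|)$ is linear with slope $b$ conditionally on each of the events $\{Y>a\}$ and $\{Y<a\}$ that has positive probability. The same description applies to $V$. Under the first condition, conditioning on these events changes neither the law of $U$ nor the assumptions on $W$. The linear case therefore gives the exponential case, with the same relation between the slopes.

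This proves the equivalence of (ii) and (iii), and the slope formula. Exceptional pairs are location-scale, so these conditions imply (i).

Now assume (i), and assume that $Y$ depends on $V$. By part (a), $(V,Y)$ is linear or exponential with slope $b\ne0$. To obtain (iii), it suffices to show that $U$ is Gaussian. Dividing $U$ and $W$ by $\delta b$ changes $\delta$ to $1/(\delta b^2)$ and $b$ to $\delta b^2$. We may therefore assume that
\[
\delta b=1 .
\]
From now on, $(\mu,\sigma,\varepsilon)$ denotes a location-scale representation of $(U,Y)$.

\subsection{A formula for the conditional law}

\begin{lemma}\label{lem:kernel}
Let $W$ be independent of $(U,T)$, and let $(V,T)$ be linear with slope $b=1/\delta$. Then there is $s_0>0$ such that $U$ has a density $g$ that extends holomorphically to $|\im w|<s_0$. There is also a continuous function $\psi$ without zeros on $(-s_0,s_0)$ such that, for all $u$ in a set $\cU$ of full Lebesgue measure, $g(u)>0$ and
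\begin{equation}\label{eq:kernel}
\E[e^{isT}|U=u]=e^{isbu}\,\frac{g(u-is)}{g(u)}\,\psi(s)\qquad(|s|<s_0).
\end{equation}
If the laws of $T$ given $U=u$ are translates of one another for $u$ in a set of positive Lebesgue measure, then $U$ is Gaussian.
\end{lemma}

\begin{proof}
Let $\eta=T-bV$ and $\psi(s)=e^{\delta b^2s^2/2}\E[e^{is\eta}]$. Write $\varphi_U$ for the characteristic function of $U$. The independence of $W$ from $(U,T)$ and of $\eta$ from $V$ gives
\begin{equation}\label{eq:inversion}
\E[e^{itU}e^{is(T-bU)}]=e^{\delta(t-bs)^2/2}\,\E[e^{itV+is\eta}]=e^{-st}\varphi_U(t)\psi(s).
\end{equation}
Choose $s_0$ so that $\psi$ has no zero on $[-s_0,s_0]$. The left side has modulus at most one, so taking $s=\pm s_0$ gives $|\varphi_U(t)|\le Ce^{-s_0|t|}$. Hence $g(w)=(2\pi)^{-1}\int e^{-itw}\varphi_U(t)\,dt$ is holomorphic on the stated strip and is a density of $U$. Its zeros are isolated. Fourier inversion of \eqref{eq:inversion} gives \eqref{eq:kernel} for almost every $u$ and all rational $s\in(-s_0,s_0)$. Continuity extends it to the whole interval.

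Put $\ell=g'/g$. Suppose that the conditional laws at $u,u'\in\cU$ are translates. By \eqref{eq:kernel},
\[
\log\frac{g(u-is)}{g(u)}-\log\frac{g(u'-is)}{g(u')}
\]
is linear in $s$ near zero. The coefficient of $s^2$ gives $\ell'(u)=\ell'(u')$. Under the last hypothesis of the lemma, the meromorphic function $\ell'$ is thus constant on a set of positive measure, and hence everywhere. The density $g$ is then the exponential of a quadratic polynomial.
\end{proof}

Under the hypotheses of the lemma, the law of $U$ has the same null sets as Lebesgue measure. Below we remove further null sets from $\cU$ without changing notation. In each of the two remaining cases we suppose that $U$ is not Gaussian and derive a contradiction.

\subsection{The linear case}

Apply Lemma~\ref{lem:kernel} with $T=Y$. By its last assertion, $\varepsilon$ is nonconstant and every level set of $\sigma$ is null. In particular, we may assume that $\sigma>0$ on $\cU$. Let $\Lambda(s)=\log\E[e^{is\varepsilon}]$ near zero, with $\Lambda(0)=0$. For $u\in\cU$ and small $s$, Equation~\eqref{eq:kernel} reads
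\begin{equation}\label{eq:logs}
is\mu(u)+\Lambda(s\sigma(u))=isbu+\log\frac{g(u-is)}{g(u)}+\log\psi(s).
\end{equation}

Subtract these identities at two points whose values of $\sigma$ have ratio $q\in(0,1)$. This gives $\Lambda(s)-\Lambda(qs)=\Gamma(s)$ for small real $s$, where $\Gamma$ is holomorphic near zero and $\Gamma(0)=0$. Hence $\Lambda(s)=\sum_{n\ge0}\Gamma(q^ns)$, and the series converges uniformly on a complex disc. So $\Lambda$ is analytic at zero, and by \eqref{eq:logs} so is $\log\psi$.

Write $\Lambda(s)=\sum\kappa_n(is)^n/n!$ and $\log\psi(s)=\sum\chi_n(is)^n/n!$. The $\kappa_n$ are the cumulants of $\varepsilon$, and after rescaling $\varepsilon$ and $\sigma$ we have $\kappa_2=1$. Comparing coefficients in \eqref{eq:logs} gives, with $\ell=g'/g$,
\[
\kappa_n\sigma(u)^n=(-1)^n\ell^{(n-1)}(u)+\chi_n\qquad(n\ge2,\ u\in\cU).
\]
The meromorphic function $S=\ell'+\chi_2$ thus equals $\sigma^2$ on $\cU$. At a real zero of $g$ it would tend to $-\infty$ along the real axis, so $g$ has no real zeros. Therefore $S$ is analytic, nonnegative and nonconstant on $\R$. By continuity, the equations for $n=3$ and $n=4$ give, on all of $\R$,
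\[
S'=\chi_3-\kappa_3S^{3/2},\qquad S''=\kappa_4S^2-\chi_4 .
\]

If $\kappa_3=0$, then $S$ is affine and nonnegative on $\R$, hence constant. So $\kappa_3\ne0$. Differentiating the first equation where $S>0$ and using the second, we get
\[
\kappa_4S^2-\chi_4=\tfrac32\kappa_3^2S^2-\tfrac32\kappa_3\chi_3S^{1/2}.
\]
Since $S$ takes all values in some interval, $\chi_3=0$. It follows that $(S^{-1/2})'=\kappa_3/2\ne0$ on each component of $\{S>0\}$. A positive nonconstant affine function cannot have domain $\R$, so such a component has a finite endpoint. There $S$ vanishes and $S^{-1/2}$ tends to infinity, which is impossible for an affine function. This is the required contradiction.

\subsection{The exponential case}

\emph{Step 1: reduction to a positive outcome.}
Replacing $Y$ by $\pm(Y-a)$, we may assume that the anchor is zero and $\PP(Y>0)>0$. The event $\{Y>0\}$ is independent of $V$, and by \eqref{eq:UV} also of $U$. Conditioning on it preserves the law of $U$ and the assumptions on $W$. After this conditioning, Lemma~\ref{lem:kernel} applies to $T=\log Y$. Point masses are translates of one another, so the lemma shows that $\sigma>0$ almost everywhere.

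For almost every $u$, the event $\{\varepsilon>-\mu(u)/\sigma(u)\}$ has probability $\PP(Y>0)$ under the original measure. These events are nested, so any two of them agree almost surely. Replace $\varepsilon$ by its conditional version given one of them. Then $(\mu,\sigma,\varepsilon)$ represents the conditional law of $(U,Y)$ given $Y>0$, under which we work from now on.

The new $\varepsilon$ is bounded below. Shifting it and adjusting $\mu$, we may assume that its essential infimum is zero. Then $\mu\ge0$ on $\cU$. Given $U=u$, the variable $\log Y$ has the law of $\log\sigma(u)+\log(\mu(u)/\sigma(u)+\varepsilon)$. By Lemma~\ref{lem:kernel}, $\varepsilon$ is therefore nonconstant and every level set of $\mu/\sigma$ is null. We may thus assume that $\mu>0$ on $\cU$. The function $r=\sigma/\mu$ is positive and nonconstant on $\cU$, and $Y$ given $U=u$ has the law of $\mu(u)(1+r(u)\varepsilon)$.

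For $r>0$ and $\re\lambda\ge0$, define
\[
A(r,\lambda)=\E[(1+r\varepsilon)^{-\lambda}].
\]
For real $\lambda\ge0$, put $Q(r,\lambda)=A(r,\lambda+1)/A(r,\lambda)$. Then
\begin{equation}\label{eq:Q}
0<Q(r,\lambda)<1,\qquad\lim_{\lambda\to\infty}Q(r,\lambda)=1,\qquad\partial_r\log A(r,\lambda)=-\frac\lambda r\big(1-Q(r,\lambda)\big).
\end{equation}
For the limit, Jensen's inequality gives $Q(r,\lambda)\ge A(r,\lambda)^{1/\lambda}$. The right side tends to the essential supremum of $(1+r\varepsilon)^{-1}$, which is one.

\medskip
\noindent\emph{Step 2: an identity for negative moments.}
For $u\in\cU$, put $\omega(u)=e^{bu}/\mu(u)$ and $N_u(\lambda)=g(u)\omega(u)^\lambda A(r(u),\lambda)$. Equation~\eqref{eq:kernel} says that $N_u(-is)=g(u-is)\psi(s)$. Thus, for $u,u'\in\cU$,
\begin{equation}\label{eq:cross}
N_u(\lambda)\,g(u'+\lambda)=N_{u'}(\lambda)\,g(u+\lambda)
\end{equation}
on the segment $\re\lambda=0$, $|\im\lambda|<s_0$. Both sides are holomorphic on the half-strip $\re\lambda>0$, $|\im\lambda|<s_0$, and continuous up to that segment. By Schwarz reflection and the identity theorem, their difference vanishes on the half-strip. So \eqref{eq:cross} holds for all real $\lambda\ge0$, where $N_u(\lambda)>0$.

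If $g(w)=0$ for a real $w$, take $u\in\cU$ with $u<w$ and put $\lambda=w-u$. Then \eqref{eq:cross} gives $g(u'+\lambda)=0$ for almost every $u'$, which is impossible. Hence $g>0$ on $\R$, and there is a positive function $\Psi$ such that
\begin{equation}\label{eq:negmom}
g(u)\,\omega(u)^\lambda A(r(u),\lambda)=g(u+\lambda)\Psi(\lambda)\qquad(u\in\cU,\ \lambda\ge0).
\end{equation}

\medskip
\noindent\emph{Step 3: removing $\omega$.}
Let $H_0(w)=g(w+1)/g(w)$. Divide \eqref{eq:negmom} at $\lambda+1$ by the same identity at $\lambda$, and use \eqref{eq:Q}. For $u,u'\in\cU$ this gives
\[
\frac{H_0(u+\lambda)}{H_0(u'+\lambda)}=\frac{\omega(u)\,Q(r(u),\lambda)}{\omega(u')\,Q(r(u'),\lambda)}\longrightarrow\frac{\omega(u)}{\omega(u')}\qquad(\lambda\to\infty).
\]
We now use a standard argument from regular variation \citep[Section 1.4]{bgt}. Every real $t$ is a difference of two points of $\cU$, so $L(t)=\lim_{w\to\infty}H_0(w+t)/H_0(w)$ exists in $(0,\infty)$. The function $L$ is measurable and satisfies $L(t+t')=L(t)L(t')$. Hence $L(t)=e^{\beta t}$ for some $\beta$, and $\omega(u)=Ce^{\beta u}$ on $\cU$.

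Put $h(w)=g(w)e^{-\beta w^2/2}$ and $\Psi_1(\lambda)=\Psi(\lambda)C^{-\lambda}e^{\beta\lambda^2/2}$. Then \eqref{eq:negmom} becomes
\begin{equation}\label{eq:AB}
A(r(u),\lambda)=B(u,\lambda),\qquad\text{where }B(u,\lambda)=\frac{h(u+\lambda)}{h(u)}\,\Psi_1(\lambda),
\end{equation}
for $u\in\cU$ and $\lambda\ge0$. The function $B(\cdot,\lambda)$ is defined and analytic on all of $\R$. The function $k=h'/h$ is analytic, and it is nonconstant because $U$ is not Gaussian. Since $\partial_u\log B(u,\lambda)=k(u+\lambda)-k(u)$,
\begin{equation}\label{eq:nocrit}
\text{there is no }u\in\R\text{ with }\partial_uB(u,\lambda)=0\text{ for all }\lambda>0 .
\end{equation}

\medskip
\noindent\emph{Step 4: $r$ is smooth and monotone.}
By \eqref{eq:Q}, $A(\cdot,\lambda)$ is strictly decreasing for each $\lambda>0$. Hence, for $u,u'\in\cU$, the sign of $B(u,\lambda)-B(u',\lambda)$ does not depend on $\lambda>0$. Also, $B(\cdot,1)$ is not constant.

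Suppose that the analytic function $B(\cdot,1)$ is not strictly monotone on $\R$. Then it is strictly monotone in opposite directions on two intervals with a common endpoint $u_0$. Every $B(\cdot,\lambda)$ is monotone in those same directions on these intervals, first at points of $\cU$ and then everywhere by continuity. So each has a local extremum at $u_0$, contradicting \eqref{eq:nocrit}.

Thus $B(\cdot,1)$ is strictly monotone. Each of its values lies between two values taken on $\cU$, and so belongs to the range of $A(\cdot,1)$. Since $A(\cdot,1)$ is smooth with a negative derivative, the equation $A(r(u),1)=B(u,1)$ extends $r$ to a smooth positive function on $\R$. By continuity, \eqref{eq:AB} holds for all $u\in\R$. By \eqref{eq:nocrit}, $r'$ never vanishes.

\medskip
\noindent\emph{Step 5: the contradiction.}
Put $H(w)=h(w+1)/h(w)$ and $R(\lambda)=\Psi_1(\lambda+1)/\Psi_1(\lambda)$. By \eqref{eq:AB},
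\[
Q(r(u),\lambda)=H(u+\lambda)R(\lambda)\qquad(u\in\R,\ \lambda\ge0).
\]
As $u$ is arbitrary, $H(w)R(\lambda)<1$ for all $w\in\R$ and $\lambda\ge0$. Hence $\overline H=\sup H$ is finite, and
\[
Q(r(0),\lambda)=H(\lambda)R(\lambda)\le\overline H R(\lambda)\le1 .
\]
By \eqref{eq:Q}, it follows that
\begin{equation}\label{eq:limits}
R(\lambda)\to1/\overline H\qquad\text{and}\qquad H(\lambda)\to\overline H\qquad(\lambda\to\infty).
\end{equation}

Differentiate the logarithm of \eqref{eq:AB} in $u$, and then set $w=u+\lambda$. This gives
\[
k(w)-k(u)=-\frac{r'(u)}{r(u)}\,(w-u)\big(1-H(w)R(w-u)\big)\qquad(w>u).
\]
Since $r'$ has constant sign, $k$ is strictly monotone in the direction opposite to $r$. For each fixed $u$, the function
\[
w\longmapsto(w-u)\big(1-H(w)R(w-u)\big)=-\frac{r(u)}{r'(u)}\big(k(w)-k(u)\big)
\]
is therefore increasing on $(u,\infty)$. Compare its values at fixed points $w_1<w_2$, divide by $-u$, and let $u\to-\infty$. By \eqref{eq:limits},
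\[
1-H(w_1)/\overline H\le1-H(w_2)/\overline H .
\]
So $H$ is nonincreasing. It tends to its supremum at $+\infty$, and hence is constant. But $B(u,1)=H(u)\Psi_1(1)$ is strictly monotone by Step 4, a contradiction.

Thus $U$ is Gaussian in both cases. This proves that (i) implies (iii) and completes the proof of Theorem~\ref{thm:rigid}. \qed

\end{document}
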